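# The Cold-Start Cost of Conversational Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit recommenders hold conversations in order to shorten the cold start. For generalized linear rewards with parameter norm $S$, however, existing guarantees still pay $e^{\Omega(S)}$ in the worst case, because comparisons saturate just as clicks do. We determine how much of this cost conversations can remove. With item rewards and comparisons from a spanning pool of key-terms, the minimax cold start in high dimension lasts $\exp\big((1+o(1))\sqrt{\tfrac12S\log S}\big)$ rounds, although either feedback channel alone needs $e^{\Omega(S)}$. If items can also be compared, $\tilde O(d^2)$ questions in total give regret $\tilde O(d\sqrt{T/\kappa_\star}+d^2+dS)$ for arbitrary candidate sets, with no worst-case curvature in any term. More generally, $\tilde\Theta(d+d^2/w^2)$ item comparisons are necessary and sufficient to end the cold start within $e^w$ rounds.

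## 1 Introduction

A conversational recommender learns from two sources. It observes rewards on the items it recommends, and it occasionally asks the user about key-terms such as movie genres [2]. The questions are meant to shorten the initial period in which recommendations are poor. In a generalized linear bandit (GLB), this period appears as the second term of the regret bound $\tilde O(d\sqrt{T/\kappa_\star}+\kappa d^2)$ [3]. Here $1/\kappa_\star$ is the average curvature at the optimal arms and $1/\kappa$ is the worst-case curvature. For clicks, $\kappa$ can be of order $e^S$, so the second term can dominate for exponentially many rounds.

Zou, Zeng and Zuo [1] combined absolute item rewards with relative key-term comparisons and reduced this term to $d^2/(\kappa^{-1}+\eta)$. The value of $\eta$ that they guarantee is proportional to the smallest curvature of any comparison in the pool. One strongly liked and one strongly disliked key-term make it exponentially small. This leaves open whether hybrid feedback shortens the cold start in general. Their paper also asks about comparisons between items, and about conversations whose number and timing the learner chooses.

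An example shows why saturation is less damaging than it appears. Sort the genres by how much a user likes them. Comparing the first with the last always gives the same answer. But all utilities lie in an interval of length $2S$, so at most $2S/L$ neighboring pairs are more than $L$ apart. After about $e^L$ questions per pair, only $2S/L$ directions of the parameter remain unknown, however large $d$ is. Rewards can search these directions in about $(S/L)^{S/L}$ rounds. We prove that balancing the two costs gives the exact exponent.

**Table 1.** Additive regret when key-term differences span $\mathbb R^d$. Logarithms are omitted, as are polynomial factors of $S$ in the first two rows. Every row has leading term $\tilde O(d\sqrt{T/\kappa_\star})$ or better.

| Conversations | Questions | Additive regret |
|---|---|---|
| None [3] | $0$ | $\kappa d^2$ |
| Key-term comparisons [1] | $\rho T$ | $d^2/(\kappa^{-1}+\eta)$, which is $e^{\Omega(S)}$ in the worst case |
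| Key-term comparisons (Theorem 5.1) | $\rho T$ | $\mathrm{poly}(d,\frac1\rho,\frac1\lambda)\exp\big((1+o(1))\sqrt{\frac12S\log S}\big)$ |
| Item comparisons (Theorem 6.2a) | $d^2$ | $d^2+dS$ |
| Item comparisons (Theorem 6.2b) | $d^2+S^2$ | $d^2$ |

The coverage $\lambda$ depends only on the key-term features.

The paper makes three contributions.

- **The exact cold-start exponent for key-term comparisons.** In the model of [1], we prove upper and lower bounds whose exponents agree, including the leading constant. The result extends to pools that miss $o(S)$ dimensions.
- **A separation between hybrid and homogeneous feedback.** The cold start is exponential in $S$ with absolute feedback alone, and also with key-term comparisons alone.
- **The optimal budget for item comparisons.** A number of questions independent of the horizon and the catalogue size removes $\kappa$ entirely. For a given cold-start time, our budget is optimal up to logarithms.

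## 2 Related Work

**Conversational Bandits.** Zhang et al. [2] introduced the model. Later work added relative feedback [4], joint estimation [5] and dueling GLMs [6]. For linear rewards, Liu et al. [7] studied adaptively timed conversations and proved an $\Omega(\sqrt{dT})$ lower bound. Saturation does not arise in that setting. The closest work is [1], whose model we adopt. It also improves the leading regret term when comparisons are informative, whereas we keep that term at its reward-only order.

**Generalized Linear Bandits.** The factor $\kappa$ multiplied $\sqrt T$ in Filippi et al. [8] and was moved to an additive term in [9, 10, 3]. Dong, Ma and Van Roy [11] showed that logistic bandits can contain a needle-in-a-haystack problem, and our lower bounds build on instances of that kind. Bakhtiari et al. [12] proved a related bound for the eluder dimension. Rajaraman et al. [13] studied the burn-in cost of ridge bandits using information-theoretic arguments.

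**Relative and Hybrid Feedback.** Recent dueling algorithms remove $\kappa$ from the leading term but retain it additively [14, 15]. Chen et al. [16] avoid exponential dependence on the reward range in online preference alignment by updating the comparator policy. Rewards and duels have been combined for finite-armed regret [17] and for best-arm identification in GLBs [18]. In active classification, Kane et al. [19] showed that comparisons can give exponential savings; see also [20]. Section 6 establishes a phenomenon of this kind for regret.

## 3 Problem Formulation

### 3.1 Generalized Linear Model

An observation with natural parameter $u$ has density $\exp(yu-\psi(u))$ with respect to a nondegenerate finite measure on $[0,1]$. This covers clicks and bounded ratings. The mean is $\mu=\psi'$. Since $\dot\mu$ and $\ddot\mu$ are the second and third central moments, $|\ddot\mu|\le\dot\mu\le1/4$. Hence
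$$\dot\mu(v)\le e^{|u-v|}\dot\mu(u),\qquad |\dot\mu(u)-\dot\mu(v)|\le|\mu(u)-\mu(v)|.\tag{1}$$
The logistic model has Bernoulli observations with mean $\sigma(u)=1/(1+e^{-u})$.

### 3.2 Conversations and the Cold Start

Let $B$ be the unit ball of $\mathbb R^d$, and let $d,S,T\ge2$. The learner knows a finite catalogue $\mathcal A\subset B$ and a finite key-term pool $\mathcal K\subset B$. The preference vector $\theta^\star\in\Theta=SB$ is unknown. We call $x^\top\theta^\star$ the *utility* of $x$.

In round $t$, the learner sees a candidate set $\mathcal X_t\subseteq\mathcal A$, which may depend on the past. It asks its questions, plays $x_t\in\mathcal X_t$, and receives a GLM reward with parameter $u_t=x_t^\top\theta^\star$. A question is a pair of key-terms with difference $q$, and its answer is Bernoulli with mean $\sigma(q^\top\theta^\star)$. Until Section 6, the learner asks $\lfloor\rho t\rfloor$ questions by round $t$, where $0<\rho\le1$.

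With $u_t^\star=\max_{x\in\mathcal X_t}x^\top\theta^\star$, define
$$\Delta_t=\mu(u_t^\star)-\mu(u_t),\qquad R(T)=\sum_{t\le T}\Delta_t,\qquad \frac T{\kappa_\star}=\sum_{t\le T}\dot\mu(u_t^\star).$$

Let $U$ be the span of the key-term differences. The *rank* of the pool is $r=\dim U\ge1$. Its *coverage* is
$$\lambda=\max_p\ \min_{v\in U,\ \|v\|=1}\ \mathbb E_{q\sim p}(q^\top v)^2\le 4/r,$$
where $p$ ranges over distributions on pairs. This is $j_{\rm geo}$ in [1]. By Carathéodory's theorem, at most $2d^2$ key-terms suffice to retain $U$ and $\lambda$. For the upper bound we discard the others, leaving $P\le2d^2$ key-terms.

In [1], key-terms are weighted averages of items. Our upper bounds do not need this. Our lower bounds satisfy it once the key-terms are added to $\mathcal A$ as items that are never offered.

For a class of instances with logistic rewards, the **cold-start time** $T_{\rm cold}$ is the least $T$ at which some learner guarantees $\mathbb E R(T)\le T/10$ throughout the class. The symbols $C$ and $c$ denote positive absolute constants.

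## 4 Optimistic Algorithm with Key-Term Comparisons

### 4.1 Confidence Sequences

Let $\mathcal L_t$ be the negative log-likelihood of the rewards before round $t$. Following [3], set
$$\beta=d\log(4ST)+\log\frac{2e}\delta,\qquad \mathcal C_t=\Big\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+\beta\Big\}.$$
Define $\mathcal D_t$ in the same way from the answers received before $x_t$ is played. We measure distances with the Bhattacharyya divergence
$$J(u,v)=\frac{\psi(u)+\psi(v)}2-\psi\Big(\frac{u+v}2\Big).$$

**Lemma 4.1.** *With probability at least $1-\delta/2$, for all $t\le T$ we have $\theta^\star\in\mathcal C_t$ and*
$$\sum_{s<t}J(u_s,x_s^\top\theta)\le\beta\qquad\text{for every }\theta\in\mathcal C_t.\tag{2}$$
*The same holds for $\mathcal D_t$, with the sum taken over the questions and with the logistic $J$.*

### 4.2 Algorithm Design

All our algorithms select arms by the optimistic rule of [3], restricted to a convex set $\mathcal P_t$ obtained from the conversations:
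$$(x_t,\theta_t)\in\arg\max\{x^\top\theta:\ x\in\mathcal X_t,\ \theta\in\mathcal C_t\cap\mathcal P_t\}.\tag{3}$$
If the intersection is empty, any arm is played. The rule requires one convex program per candidate.

> **Algorithm 1 (PairOFU).** Use the scheduled questions to cycle through all $\binom P2$ pairs of key-terms. Select arms by (3) with $\mathcal P_t=\mathcal D_t$.

These questions confine the parameter to a thin neighborhood of a low-dimensional affine space. Sort the $P$ key-terms by utility, and let $m_L\le2S/L$ be the number of consecutive gaps larger than $L$.

**Lemma 4.2.** *For every $L>0$ there are a subspace $E$ with $\dim E\le d-r+m_L$ and a time $t_L\le CP^3\beta e^L/(\rho\lambda)$ with the following property. On the event of Lemma 4.1 for $\mathcal D_t$,*
$$\operatorname{dist}(\theta-\theta^\star,E)\le1/2\qquad\text{for all }t_L\le t\le T\text{ and }\theta\in\mathcal D_t.$$

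Both lemmas are proved in Appendix A.

## 5 Regret Analysis

**Theorem 5.1.** *With probability at least $1-\delta$, for all $L>0$ and $2\le a\le4S$, PairOFU satisfies*
$$R(T)\le C\left[\beta\sqrt{\frac T{\kappa_\star}}+e^{2a}\beta^2+\frac{P^3\beta e^L}{\rho\lambda}+e^a\beta\Big(\frac{32S}a\Big)^{(d-r+m_L+1)/2}\right].$$
*In particular, if $r=d$, then*
$$R(T)\le C\beta\sqrt{\frac T{\kappa_\star}}+\Big(\beta^2+\frac{P^3\beta}{\rho\lambda}\Big)\exp\Big(\sqrt{\tfrac12S\log S}+C\sqrt S\Big).$$

*Proof Sketch.* Write $v_t=x_t^\top\theta_t$, and let $z_t=v_t-u_t$ be the amount by which the learner overestimates its arm. Rounds with moderate $z_t$ cost nothing that depends on $\kappa$.

**Lemma 5.2.** *Suppose arms are selected by (3), the event of Lemma 4.1 for $\mathcal C_t$ holds, and $\theta^\star\in\mathcal P_t$ for all $t$. Then*
$$\sum_t\dot\mu(u_t)\min\{1,z_t^2\}\le704\beta^2,\tag{4}$$
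*and for every $W\ge1$,*
$$R(T)\le C\beta\sqrt{T/\kappa_\star}+Ce^W\beta^2+2\sum_{t:\,z_t>W}\Delta_t.\tag{5}$$

If the last sum is large, we extract a long subsequence in which each $\theta_t$ is separated from all later ones by a hyperplane with a wide margin. By Lemma 4.2 these points lie near a low-dimensional space, where a volume argument limits their number. Appendix B gives the full proof. ∎

The parameters $L$ and $a$ appear only in the analysis, so the algorithm adapts to the user. For example, the additive term is polynomial whenever $r=d$ and only $O(1)$ gaps exceed $O(\log S)$.

The next theorem shows that the trade-off between the last two terms of the bound is unavoidable.

**Theorem 5.3.** *Let $L\ge8$, $4L\le D\le S/2$, $k=\lfloor(\sqrt{S^2-D^2}-1)/(L+2)\rfloor$ and $2k+1\le r\le d$. There is a logistic instance with a fixed candidate set, rank $r$ and coverage at least $1/(d+S^5)$ with the following property. Whenever*
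$$T\le\frac16\min\Big\{e^L,\ \Big(\frac D{4L}\Big)^{(d-r+2k-1)/2}\Big\},$$
*every learner has $\mathbb ER(T)\ge T/5$ for some $\theta^\star\in\Theta$.*

**Regret order.** The two theorems determine the cold-start exponent.

**Corollary 5.4.** *Consider all instances of rank $r$ and coverage at least $\lambda$, where $\lambda\le1/(d+S^5)$. Let $S\to\infty$ with $r\ge3\sqrt S$ and $d-r=o(S)$, and with $d$, $1/\lambda$ and $1/\rho$ bounded by a fixed power of $S$. Then $\log T_{\rm cold}=(1+o(1))\Lambda$, where $\Lambda\in(0,S)$ is the solution of*
$$\Lambda=\Big(\frac{d-r}2+\frac S\Lambda\Big)\log\frac S\Lambda.$$
*For $r=d$,*
$$\boxed{\,T_{\rm cold}=\exp\Big((1+o(1))\sqrt{\tfrac12S\log S}\Big).\,}$$

For $d\ge S^5$ the corollary allows $\lambda=1/(2d)$, which is within a factor of eight of the best coverage of any spanning pool.

**Regret comparisons.** With $\kappa\asymp e^S$, hybrid feedback reduces the cold start to $\kappa^{o(1)}$. Both feedback types are needed for this.

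**Proposition 5.5.** *Let $S\ge24$ and $d\ge2S+1$, and consider pools with $r=d$ and $\lambda\ge1/(2d)$. Then $T_{\rm cold}>e^{S/8}/8$ in each of the following variants.*

1. *Rewards are observed, and a question about a key-term $x$ returns a Bernoulli answer with mean $\sigma(x^\top\theta^\star)$. This holds even if every item is a key-term.*
2. *Key-term comparisons are observed, and rewards are not.*

The proofs are in Appendix C.

## 6 Extension to Item Comparisons

Now suppose that any two items can be compared, that is, $\mathcal A\subseteq\mathcal K$, and that the whole pool is kept. The learner has a total budget of $N$ questions and decides when to ask them.

Saturation may still prevent it from learning $\theta^\star$. It instead divides the catalogue into $O(S)$ bins of nearly equal utility. To do so, it compares items that its current estimate regards as nearly tied. An unsaturated answer measures a new direction, and a saturated answer refutes the estimate.

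Let $\operatorname{clip}$ denote projection onto $[-3,3]$. For a resolution $w\ge1$, set
$$k=\lceil50d\log(dS)\rceil,\qquad h=\tfrac18\min\{1,w/\sqrt k\},\qquad n=\lceil265h^{-2}\log(8k/\delta)\rceil.$$

> **Algorithm 2 (BinOFU).** Start with $\mathcal P=2SB$. Throughout, $\bar\theta$ is the centroid of the current $\mathcal P$.
>
> 1. Find two items whose difference $q$ satisfies $|q^\top\bar\theta|\le1$ and $\max_{\theta\in\mathcal P}|q^\top(\theta-\bar\theta)|>w$. If there are none, or if $k$ tests have been made, go to step 4.
> 2. *Test* the pair by asking it $n$ times. Set $y=\operatorname{clip}(\sigma^{-1}(f))$, where $f$ is the mean answer.
> 3. Intersect $\mathcal P$ with the convex set $\{\theta:|\operatorname{clip}(q^\top\theta)-y|\le2h\}$, unless the result has empty interior. Return to step 1.
> 4. Put each item $x$ in bin $\lfloor x^\top\bar\theta\rfloor$. Select arms by (3) with $\mathcal P_t=\mathcal P$.

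The algorithm always asks at most $kn=\tilde O(d+d^2/w^2)$ questions, where the hidden logarithms involve only $d$, $S$ and $1/\delta$. We analyze exact centroids, which can be approximated by sampling [25].

**Lemma 6.1.** *There are at most $4S+2$ bins. With probability at least $1-\delta/4$, fewer than $k$ tests are made, $\theta^\star\in\mathcal P$, and any two items $x,x'$ in the same bin satisfy $|(x-x')^\top\theta|\le w+1$ for all $\theta\in\mathcal P$.*

**Theorem 6.2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) BinOFU satisfies*
$$R(T)\le C\big[\beta\sqrt{T/\kappa_\star}+e^{2w}\beta^2+e^wS\beta\log T\big].$$
*For $w=1$, it asks $\tilde O(d^2)$ questions and has regret $\tilde O(d\sqrt{T/\kappa_\star}+d^2+dS)$.*

*(b) With $w=1$ and $O(S^2\log(S/\delta))$ further questions, a variant satisfies*
$$R(T)\le C\big[\beta\sqrt{T/\kappa_\star}+\beta^2\big].$$

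*(c) Suppose the catalogue is unknown, the $\mathcal X_t$ are arbitrary finite subsets of $B$, and only items offered so far can be compared. Resume steps 1–3 on these items before each play. Then the budget $kn$ is unchanged, and (a) holds with its last term multiplied by $k$.*

In (a) and (b), all questions precede the first recommendation. Under the schedule $\lfloor\rho t\rfloor$, waiting for $N$ answers adds at most $\lceil N/\rho\rceil$ to the regret.

The budget in (a) is optimal up to logarithms.

**Theorem 6.3.** *There is $c>0$ such that, for $3\le w\le c\min\{d,S\}$, some logistic instance with a fixed candidate set has the following property. For every $T\le e^w/10$, every learner with $N\le c(d+d^2/w^2)$ has $\mathbb ER(T)\ge T/5$ for some $\theta^\star\in\Theta$. This holds even if the learner may compare arbitrary points of $B$.*

**Corollary 6.4.** *For $C\log(dS)\le w\le c\min\{d,S\}$, the least budget that gives $T_{\rm cold}\le e^w/10$ is $\tilde\Theta(d+d^2/w^2)$.*

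*Proof.* Theorem 6.3 gives the lower bound. For the upper bound, apply Theorem 6.2(a) with resolution $w/4$, $\delta=1/20$ and $T=\lfloor e^w/10\rfloor$. The regret bound is $e^{w/2}\mathrm{poly}(d,S)\le T/20$, and the failure event contributes at most $T/20$. ∎

In this range, a polynomial cold start therefore costs $\tilde\Theta(d^2)$ questions. Finally, a power of $S$ must appear either in the regret, as in (a), or in the budget, as in (b).

**Proposition 6.5.** *Let $n$ be a positive multiple of $8$. There is a logistic instance with $d=6$, $S=Cn^5\log n$ and $T=n^2/8$ on which every learner with $N\le n/8$ has $\mathbb ER(T)\ge n/40$ for some $\theta^\star$ satisfying $T/\kappa_\star\le n$.*

## 7 Concluding Remarks

The worst-case cold start depends sharply on what the user can be asked. It is exponential in $S$ with absolute answers, $\exp((1+o(1))\sqrt{\frac12S\log S})$ with key-term comparisons, and polynomial after $\tilde O(d^2)$ item comparisons.

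The results are theoretical and assume bounded rewards. The key-term exponent is asymptotic in $S$, and we have not optimized the constants or the polynomial factor in front of it. The exact power of $S$ needed in Theorem 6.2 remains open.

## A Auxiliary Results

### A.1 Confidence Sequences

**Proof of Lemma 4.1.** The mixture argument is from [3] and the midpoint argument is from [1].

Let $\pi$ be uniform on $\Theta$. The process $M_t=\int e^{\mathcal L_t(\theta^\star)-\mathcal L_t(\theta)}\pi(d\theta)$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$.

Let $\hat\theta$ minimize $\mathcal L_t$ over $\Theta$, and put $\epsilon=1/(4ST)$. For either channel, $\mathcal L_t$ is $2T$-Lipschitz. It is therefore at most $\mathcal L_t(\hat\theta)+1$ on $(1-\epsilon)\hat\theta+\epsilon\Theta$, a set of measure $\epsilon^d$. Thus $M_t\ge\epsilon^de^{\mathcal L_t(\theta^\star)-\mathcal L_t(\hat\theta)-1}$, which gives $\theta^\star\in\mathcal C_t$.

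For $\theta\in\mathcal C_t$, the left side of (2) equals
$$\frac{\mathcal L_t(\theta)+\mathcal L_t(\theta^\star)}2-\mathcal L_t\Big(\frac{\theta+\theta^\star}2\Big).$$
This is at most $\beta$ because the midpoint lies in $\Theta$. ∎

For $u\le v$, Taylor's formula gives
$$J(u,v)=\frac12\int_u^v\min\{y-u,v-y\}\,\dot\mu(y)\,dy.\tag{6}$$
In particular, $J$ increases when the interval is enlarged.

**Lemma A.1.** *(a) For all $u,v$, we have $J(u,v)\ge\dot\mu(u)\min\{1,(u-v)^2\}/22$.*

*(b) If $a\ge0$ and $v-u\ge2a+3$, then $\mu(v)-\mu(u)\le18e^aJ(u+a,v-a)$.*

*Proof.* (a) Shrink the interval to length $\min\{1,|u-v|\}$, keeping the endpoint $u$. On it, $\dot\mu\ge\dot\mu(u)/e$. Now use (6) and $8e<22$.

(b) The interval $I=[u+a+1,v-a-1]$ has length at least one. By (6), $F=\int_I\dot\mu\le2J(u+a,v-a)$. At either endpoint $y$ of $I$, (1) gives $F\ge(1-1/e)\dot\mu(y)$. It also bounds the integral of $\dot\mu$ over the adjacent piece of $[u,v]\setminus I$ by $(e^{a+1}-1)\dot\mu(y)$. Hence
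$$\mu(v)-\mu(u)\le F+\frac{2(e^{a+1}-1)}{1-1/e}F\le9e^aF.\qquad∎$$

### A.2 Two Counting Lemmas

The first lemma is an elliptical potential bound that needs only truncated past errors. Its sampling step is related to the bucketing argument of [21] and the sensitivity bounds of [22].

**Lemma A.2.** *Let $\|x_t\|\le1$, $\|\phi_t\|\le2S$ and $0\le\nu_t\le b$ for $t\le T$, where $b>0$. Suppose $\sum_{s<t}\nu_s\min\{1,(x_s^\top\phi_t)^2\}\le b$ for every $t$. Then*
$$\sum_t\nu_t\min\{1,(x_t^\top\phi_t)^2\}\le16bd\log(1+4S^2T).$$

*Proof.* Put each $t$ in a set $I$ independently with probability $p_t=\nu_t/(2b)$. Define
$$V_t=(2S)^{-2}I_d+\sum_{s\in I,\,s<t}x_sx_s^\top.$$
Let $G_t$ be the event that $\sum_{s\in I,\,s<t}\min\{1,(x_s^\top\phi_t)^2\}<1$. By Markov's inequality it has probability at least $1/2$, and it is independent of $\{t\in I\}$.

On $G_t$ no term is truncated, so $\|\phi_t\|_{V_t}^2\le2$ and $(x_t^\top\phi_t)^2\le2\|x_t\|_{V_t^{-1}}^2$. Therefore
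$$\sum_t\frac{p_t}2\min\{1,(x_t^\top\phi_t)^2\}\le2\,\mathbb E\sum_{t\in I}\min\{1,\|x_t\|^2_{V_t^{-1}}\}.$$
By [26, Lemma 11], the last sum is at most $2\log(\det V_{T+1}/\det V_1)\le2d\log(1+4S^2T)$. ∎

The second lemma counts spherical caps, as in the approximation of convex bodies [23]. Its exponent is about half that of a packing bound, which is needed for the sharp constant.

**Lemma A.3.** *Let $y_1,\dots,y_n\in\mathbb R^m$ have norm at most $D$, and let $0<g\le D$. Suppose there are vectors $b_s$ of norm at most one with $b_s^\top(y_s-y_t)\ge g$ for all $s<t$. Then $n\le(8D/g)^{(m+1)/2}$.*

*Proof.* If $m=0$, then $n\le1$. Otherwise rescale the points by $1/D$ and put $\epsilon=g/D$. We may take every $b_s$ to be a unit vector. Consider the caps
$$K_s=\{y:\ \|y-y_s\|\le1,\ b_s^\top(y-y_s)>1-\epsilon\}.$$
For $t>s$, the cap $K_s$ misses the whole unit ball around $y_t$. The caps are therefore disjoint, and they lie in the ball of radius two.

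Let $\omega_m$ be the volume of the unit $m$-ball. Up to a null set, each cap contains a cone of height $\epsilon$ and base radius $\sqrt\epsilon$, whose volume is $\omega_{m-1}\epsilon^{(m+1)/2}/m$. Since $\omega_m\le2\omega_{m-1}$ and $m\le2^{(m+1)/2}$,
$$n\le m2^{m+1}\epsilon^{-(m+1)/2}\le(8/\epsilon)^{(m+1)/2}.\qquad∎$$

### A.3 Guarantees for the Query Rules

**Proof of Lemma 4.2.** Let $g_1,\dots,g_{P-1}$ be the differences of consecutive key-terms in order of utility. Call $g_i$ *short* if $|g_i^\top\theta^\star|\le L$, and *long* otherwise. Put $G=\sum_{\rm short}g_ig_i^\top$. Let $E$ be the span of the eigenvectors of $G$ with eigenvalue below $\lambda/P$.

The vectors in $U$ orthogonal to all long differences form a space of dimension at least $r-m_L$. For a unit vector $v$ in this space, some key-term difference $q$ has $(q^\top v)^2\ge\lambda$. Up to sign, $q$ is a sum of consecutive $g_i$, so Cauchy–Schwarz gives $\lambda\le P\,v^\top Gv$. The Courant–Fischer theorem now gives $\dim E\le d-r+m_L$.

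Let $n=\lceil352P\beta e^L/\lambda\rceil$ and $t_L=\lceil n\binom P2/\rho\rceil$. From time $t_L$ on, every pair has been asked at least $n$ times. Take $\theta\in\mathcal D_t$ and put $\phi=\theta-\theta^\star$. Lemmas 4.1 and A.1(a), together with $\dot\sigma(u)\ge e^{-|u|}/4$, give
$$\sum_{\rm short}\min\{1,(g_i^\top\phi)^2\}\le\frac{88e^L\beta}n\le\frac\lambda{4P}<1.$$
No term is truncated, so $\phi^\top G\phi\le\lambda/(4P)$. Hence $\operatorname{dist}(\phi,E)^2\le1/4$. ∎

**Proof of Lemma 6.1.** The number of bins follows from $|x^\top\bar\theta|\le2S$.

The map $\operatorname{clip}\circ\,\sigma^{-1}$ is $23$-Lipschitz. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ every test satisfies $|y-\operatorname{clip}(q^\top\theta^\star)|\le h$. Assume this event. Since $\|q\|\le2$, the set $\mathcal P$ always contains the ball of radius $h/2$ around $\theta^\star$, and no update is skipped. Note that $1/(8\sqrt k)\le h\le1/8$.

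*Tests with $|y|>2$.* The new constraint excludes $\bar\theta$, because $|q^\top\bar\theta|\le1$. By Grünbaum's inequality [24], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So there are at most $2.2\,d\log(4S/h)\le2.2\,d\log(32kS)$ such tests.

*Tests with $|y|\le2$.* The new constraint is the slab $|q^\top\theta-y|\le2h$. Before such a test, let $V$ be $(h/S)^2I_d$ plus the sum of $qq^\top$ over earlier tests of this kind. For $\theta\in\mathcal P$, each of the at most $k$ summands contributes at most $16h^2$ to $\|\theta-\bar\theta\|_V^2$. Thus
$$\|\theta-\bar\theta\|_V\le4h\sqrt k\le w/2.$$
The condition in step 1 forces $\|q\|_{V^{-1}}>2$, so the test multiplies $\det V$ by more than five. Overall, $\det V$ grows by a factor of at most $(1+4kS^2/h^2)^d\le(32kS)^{2d}$. There are therefore at most $1.3\,d\log(32kS)$ such tests.

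Since $dS\ge4$, we have $32kS\le1632(dS)^2\le(dS)^8$. The total number of tests is at most $28d\log(dS)<k$, so the loop ends because no pair satisfies step 1. Two items in one bin have $|q^\top\bar\theta|\le1$, and hence $|q^\top\theta|\le w+1$ on $\mathcal P$. ∎

## B The Regret Analysis

**Proof of Lemma 5.2.** Optimism gives $u_t\le u_t^\star\le v_t$, so
$$\Delta_t\le\mu(v_t)-\mu(u_t).\tag{7}$$
Put $\nu_t=\dot\mu(u_t)$. By (2) and Lemma A.1(a), Lemma A.2 applies with $\phi_t=\theta_t-\theta^\star$ and $b=22\beta$. Since $d\log(1+4S^2T)\le2\beta$, this proves (4).

By (1) and (7), $\Delta_t\le(e^{z_t}-1)\nu_t$. By (4), the rounds with $1<z_t\le W$ thus contribute at most $704e^W\beta^2$.

The second inequality in (1) gives $\sum_t\nu_t\le T/\kappa_\star+R(T)$. By Cauchy–Schwarz and (4), the rounds with $z_t\le1$ contribute at most
$$2\sum_{z_t\le1}\nu_tz_t\le54\beta\sqrt{T/\kappa_\star+R(T)}\le54\beta\sqrt{T/\kappa_\star}+\frac{R(T)}2+1458\beta^2.$$
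Adding the remaining rounds and rearranging proves (5). ∎

**Proof of Theorem 5.1.** Fix a trajectory on which both events of Lemma 4.1 hold. Apply (5) with $W=2a+3$. The rounds before $t_L$ contribute at most $t_L$ to its last sum. It remains to bound the regret on
$$F=\{t\ge t_L:\ z_t>2a+3\}.$$

For $s<t$ in $F$, say that $s$ *blocks* $t$ if $x_s^\top\theta_t\ge v_s-a$. In that case (6), (7) and Lemma A.1(b) give
$$J(u_s,x_s^\top\theta_t)\ge J(u_s+a,v_s-a)\ge\frac{\Delta_s}{18e^a}.$$
By (2), the rounds that block a given $t$ have total regret at most $18e^a\beta$.

Sample each $s\in F$ independently with probability $p_s=\Delta_s/(36e^a\beta)$. Keep a sampled round if no sampled round blocks it. By a union bound, round $t$ is kept with probability at least $p_t/2$. Some outcome therefore keeps at least $\sum_{t\in F}\Delta_t/(72e^a\beta)$ rounds.

Kept rounds $s<t$ satisfy $x_s^\top(\theta_s-\theta_t)>a$. Let $\Pi$ be the orthogonal projection onto the space $E$ of Lemma 4.2, and put $y_t=\Pi(\theta_t-\theta^\star)$. Then $\|y_t\|\le2S$ and
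$$(\Pi x_s)^\top(y_s-y_t)\ge a-1\ge a/2.$$
Lemma A.3 bounds the number of kept rounds, which gives
$$\sum_{t\in F}\Delta_t\le72e^a\beta\,(32S/a)^{(d-r+m_L+1)/2}.$$
This proves the first claim.

For the second, take $a=2\sqrt S$ and $L=\sqrt{\frac12S\log S}$. Then
$$\frac{m_L+1}2\log\frac{32S}a\le\Big(\frac SL+\frac12\Big)\log(16\sqrt S)=L+O(\sqrt S).\qquad∎$$

**Proof of Theorem 6.2.** Assume the event of Lemma 4.1 for $\mathcal C_t$ and the event of Lemma 6.1. Put $a=w+1$.

(a) Consider the rounds with $z_t>2a+3$ whose arms lie in one fixed bin. For two such rounds $s<t$, Lemma 6.1 gives $u_s\le u_t+a$ and $x_s^\top\theta_t\ge v_t-a$. Hence
$$J(u_s,x_s^\top\theta_t)\ge J(u_t+a,v_t-a)\ge\frac{\Delta_t}{18e^a}.$$
If $t$ has $i\ge1$ such predecessors, (2) gives $\Delta_t\le18e^a\beta/i$. The bin therefore contributes at most $1+18e^a\beta(1+\log T)$. Sum over the bins and apply (5) with $W=2a+3$.

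(b) Here $a=2$. Choose one representative from each nonempty bin. For each ordered pair of representatives, estimate the utility difference, projected onto $[-7,7]$, to within one. As in Lemma 6.1, $O(\log(S/\delta))$ questions per pair make all estimates accurate with probability at least $1-\delta/4$.

Say that one bin *beats* another if the estimate exceeds five. Before applying (3), remove each candidate whose bin is beaten by the bin of another candidate.

If a bin beats another, their representatives differ by more than four. Each of its items is then better than each item of the other, so optimal arms are never removed. If it does not, its representative leads by at most six, and its items lead by at most ten. Thus $u_t^\star-u_t\le10$, and (1) gives $\Delta_t\le e^{10}\dot\mu(u_t)$.

Apply Lemma 5.2 to the filtered candidate sets with $W=1$. By (4), the last sum in (5) is at most $704e^{10}\beta^2$.

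(c) The proof of Lemma 6.1 bounds the total number of tests regardless of where the pairs come from. Group the rounds by the number of tests made before the play, which gives at most $k$ groups. Within a group, $\mathcal P$ and $\bar\theta$ are constant, and the conclusion of Lemma 6.1 holds for all items offered so far. Apply the argument of (a) to each bin of each group. ∎

## C Lower Bounds

All the lower bounds use one coupling. We run the learner with the same random seed in the true environment and in a *reference* environment whose rewards are all zero. An *action* is a play or a question, and certain actions are called *revealing*. Suppose the two responses to any other action can be coupled to differ with probability at most $\epsilon$. Then, over $n$ actions, the runs agree up to the first revealing action except with probability $n\epsilon$. In particular,
$$\Pr_{\rm true}(\text{some action is revealing})\le\Pr_{\rm ref}(\text{some action is revealing})+n\epsilon.\tag{8}$$
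Actions whose responses always agree need not be counted in $n$. We write $e_0,\dots,e_{d-1}$ for the standard basis.

### C.1 Key-Term Comparisons

**Proof of Theorem 5.3.** Put $S_0=\sqrt{S^2-D^2}$ and $m=2k+d-r$. Let $H$ be the $m$-dimensional span of $e_1,\dots,e_{2k}$ and $e_r,\dots,e_{d-1}$.

*Arms.* Let $\epsilon=\sqrt{4L/D}$. A maximal $\epsilon$-separated subset of the unit $(m-1)$-ball has at least $\epsilon^{-(m-1)}$ points. Lifting it to a hemisphere gives a set $Y$ of as many unit vectors in $H$, with $y^\top y'\le1-2L/D$ for distinct $y,y'$. Define
$$\theta_y=S_0e_0+Dy,\qquad x_y=\frac12\Big(y-\frac D{S_0}e_0\Big).$$
The candidate set is $\{x_y:y\in Y\}$. Under $\theta_y$, the arm $x_y$ has utility zero and all other arms have utility at most $-L$.

*Key-terms.* Level zero consists of $0$, $e_0/S$ and $e_{2k+1},\dots,e_{r-1}$. Their utilities lie in $[0,1]$ and do not depend on $y$. Let $\ell_1,\dots,\ell_{2k}$ enumerate $\pm1,\dots,\pm k$. Level $\ell_i$ consists of the single key-term
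$$\tilde x_i=\frac{\ell_i(L+2)}{S_0}e_0+\frac1Se_i.$$
Its norm is at most one, and its utility is within $1/2$ of $\ell_i(L+2)$. In a comparison between different levels, the higher level therefore wins with probability at least $1-e^{-L}$.

*Coverage.* The differences span $U=\operatorname{span}(e_0,\dots,e_{r-1})$. For $v\in U$ and $1\le i\le2k$,
$$v_0^2=S^2\big((e_0/S)^\top v\big)^2,\qquad v_i^2\le2S^2(\tilde x_i^\top v)^2+2S^2v_0^2.$$
Thus $\|v\|^2\le\sum_q\alpha_q(q^\top v)^2$, where $q$ ranges over the differences with the key-term $0$ and the weights $\alpha_q\ge0$ do not depend on $v$. Since $k\le S/10$,
$$\sum_q\alpha_q\le S^2+4kS^2+4kS^4+d\le d+S^5.$$
Normalizing the weights shows that $\lambda\ge1/(d+S^5)$.

*Regret.* Draw $y$ uniformly from $Y$. In the reference environment, higher levels always win, and comparisons within a level have their true law. The reference run is independent of $y$. The only revealing action is to play $x_y$. By (8), this happens with probability at most $T/|Y|+2Te^{-L}\le1/2$. Otherwise every round has regret at least $1/2-e^{-L}$. The average of $\mathbb ER(T)$ over $y$ is therefore at least $T/5$. ∎

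**Proof of Corollary 5.4.** The right side of the equation for $\Lambda$ decreases from infinity to zero on $(0,S)$, so the solution is unique. Evaluating it at $\sqrt S$ and at $\epsilon S$ for fixed $\epsilon>0$ shows that $\sqrt S\le\Lambda=o(S)$. Put $g=\log(S/\Lambda)$, which tends to infinity.

For the upper bound, use Theorem 5.1 with $L=\Lambda$, $a=\Lambda/g$ and $\delta=1/20$. Then
$$\frac{d-r+m_L+1}2\log\frac{32S}a\le\Big(\frac\Lambda g+\frac12\Big)\big(g+\log(32g)\big)=(1+o(1))\Lambda.$$
For fixed $\epsilon>0$ and $T=\lceil e^{(1+\epsilon)\Lambda}\rceil$, the quantity $\beta$ is polynomial in $S$. The regret bound is then $o(T)$, so $\mathbb ER(T)\le T/10$ for large $S$.

For the lower bound, use Theorem 5.3 with $L=\Lambda$ and $D=S/g$. Then $k=(1-o(1))S/\Lambda$, $2k+1\le3\sqrt S$, and $\log(D/4L)=(1-o(1))g$. The threshold on $T$ is therefore $e^{(1-o(1))\Lambda}$.

If $r=d$, then $\Lambda^2=Sg\le S\log S$. Together with $\Lambda\ge\sqrt S$, this gives $g=(\frac12+o(1))\log S$. ∎

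**Proof of Proposition 5.5.** (1) By Hoeffding's inequality and greedy selection, there is a set $Y\subset\{\pm(d-1)^{-1/2}\}^{d-1}\subset e_0^\perp$ with pairwise inner products at most $1/2$ and $|Y|\ge e^{(d-1)/8}\ge e^{S/4}$. Use the parameters $\theta_y=S(e_0+y)/\sqrt2$ and the candidates $x_y=(y-e_0)/\sqrt2$.

The key-terms are the candidates, the vectors $(\pm e_i-e_0)/\sqrt2$ for $i\ge1$, and $-e_0$ and $-e_0/2$. The differences $\sqrt2e_i$ and $e_0/2$ give $\lambda\ge1/d$.

Under $\theta_y$, the arm $x_y$ has utility zero and every other key-term has utility at most $-S/4$. Let all reference answers be zero, and call any use of $x_y$ revealing. For uniform $y$ and $T\le e^{S/4}/8$, (8) bounds the probability of such a use by $4Te^{-S/4}\le1/2$. Hence $\mathbb ER(T)\ge T/5$.

(2) Take $\theta_\pm=\frac S2(e_0\pm e_1)$ with a uniform sign, and candidates $\pm e_1$. The key-terms are $0,e_0,e_2,\dots,e_{d-1}$ and $\tilde x=(e_1-2e_0)/4$. Since $v_1^2\le32(\tilde x^\top v)^2+8v_0^2$, we have $\lambda\ge1/(d+39)\ge1/(2d)$.

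Only comparisons involving $\tilde x$ depend on the sign, and $\tilde x$ loses to any other key-term except with probability $e^{-S/8}$. Let it always lose in the reference environment. For $T\le e^{S/8}/8$, the coupling shows that each play is wrong with probability at least $3/8$. A wrong play costs at least $0.9$, so $\mathbb ER(T)\ge T/5$. ∎

### C.2 Item Comparisons

**Proof of Theorem 6.3.** Put $n=d-1$. Taking $c$ small ensures that $n$ is large and $w\le\min\{n/64,S/17\}$. Draw $\phi\sim\mathcal N(0,64w^2I_n/n)$ in $e_0^\perp$, and set $\theta^\star=4we_0+\phi$. The candidates are
$$x_y=(y-e_0)/2,\qquad y\in\{\pm n^{-1/2}\}^n\subset e_0^\perp,$$
with utilities $(y^\top\phi-4w)/2$.

By the law of large numbers, with probability at least $0.97$ we have $\|\phi\|\le16w$ and $\|\phi\|_1/\sqrt n\ge4w$. On this event, $\theta^\star\in\Theta$ and the best utility is nonnegative.

Call a play of $x_y$ revealing if $y^\top\phi\ge2w$. All other plays have utility at most $-w$. In the reference environment, comparisons have their true law. Let $Z$ consist of the learner's seed and the answers in the reference run, padded with dummy questions to exactly $N$ answers. Then $Z$ determines all reference plays.

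*Information in the answers.* Given the seed and the earlier answers, the next question $q$ is determined. The posterior density of $\phi$ is the Gaussian prior times a log-concave function. The Brascamp–Lieb inequality [27] states that such a distribution has covariance at most that of the Gaussian. Hence the posterior variance of $q^\top\theta^\star$ is at most $256w^2/n$.

We also have $\mathrm{KL}(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v)))\le(u-v)^2/8$. Taking $v$ to be the posterior mean of $q^\top\theta^\star$ bounds the conditional mutual information of the answer by $32w^2/n$. A binary answer also carries at most $\log2$. For small $c$, the chain rule gives
$$I(\phi;Z)\le N\min\{\log2,\ 32w^2/n\}\le n/1000.$$

*Finding a good arm.* Let $A$ be the event that some reference play is revealing. If $\phi$ and $Z$ were independent, the Gaussian tail bound would give $A$ probability at most $Te^{-n/32}\le e^{-n/64}$. Data processing for the indicator of $A$ therefore yields
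$$\Pr(A)\le\frac{I(\phi;Z)+\log2}{n/64}\le0.07.$$
By (8), the true run has a revealing play with probability at most $0.07+Te^{-w}\le0.17$.

Thus, with probability at least $0.8$, we have $\theta^\star\in\Theta$ and regret at least $1/2-e^{-3}$ in every round. It follows that $\mathbb E[R(T)\mathbf 1\{\theta^\star\in\Theta\}]\ge T/5$, so some parameter in $\Theta$ has the stated regret. ∎

**Proof of Proposition 6.5.** Index the items by $(i,j)\in[n]^2$, with features
$$x_{ij}=\frac1{\sqrt6}\Big(1,\frac in,\frac jn,\frac{ij}{n^2},\frac{j^2}{n^2},\frac{i^2j}{n^3}\Big).$$
For $i=1,\dots,n$ in turn, offer row $i$ for a block of $n/8$ rounds. Let $L=3\log n$, and draw $(i_\star,j_\star)$ uniformly. The utility
$$u(i,j)=L\big[5n^4(i-i_\star)+3n(i-i_\star)^2j-(j-j_\star)^2\big]$$
is linear in the features, with a parameter of norm at most $Cn^5\log n$.

The last two terms in the bracket have sum in $[-n^2,3n^4]$. For $i\ne i_\star$, this sum increases by at least one when $j$ increases by one. This gives three facts.

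- Rows below $i_\star$ have utilities at most $-L$, and rows above it have utilities at least $L$. Hence $T/\kappa_\star\le n/32+Te^{-L}\le n$.
- In row $i_\star$, item $j_\star$ has utility zero and the others have utility at most $-L$.
- Any two distinct items that are not both in row $i_\star$ are ordered lexicographically, with a gap of at least $L$.

Let the reference answers follow the lexicographic order. The revealing actions are a comparison within row $i_\star$ and a play of $(i_\star,j_\star)$. Each occurs in the reference run with probability at most $1/8$.

Apply (8) up to the end of block $i_\star$. A revealing action occurs by then with probability at most $1/4+(T+N)n^{-3}\le1/2$. Otherwise that block has regret at least $\frac n8(\frac12-n^{-3})$. The average of $\mathbb ER(T)$ over $(i_\star,j_\star)$ is therefore at least $n/40$. ∎
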